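# A Short Proof of the Equivalence Principle for Sparse and Low-Spread Representations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $A$ be an invertible complex matrix. Balan, Rosca, and Rickard compared least squares with matrix $A$ and an $l^0$ penalty to least squares with matrix $(A^{-1})^*$ and a suitably weighted $l^1$ penalty. They proved that every prescribed support is shared by optimizers of the two problems on a set of data with nonempty interior. We give a short, self-contained proof. Each problem is handled by expanding one square, so that neither a characterization of the optimizers nor the implicit function theorem is needed. The proof covers the original choice of weight and gives, for each support, an explicit ball of data on which both optimizers have that support.

**Key words:** sparse signal; $l^0$ penalty; $l^1$ penalty; support; dual basis

## I. INTRODUCTION

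Suppose that a vector $s\in\mathbf C^n$ is to be estimated from a noisy observation $x=As+\nu$, where $A$ is a known invertible $n\times n$ matrix. A sparse estimate is obtained by minimizing

$$J_0(s)=\|x-As\|^2+\mu\|s\|_0. \tag{1}$$

Here $\mu>0$, $\|\cdot\|$ is the Euclidean norm, and $\|s\|_0$ is the size of $\operatorname{supp}(s)=\{k: s_k\ne0\}$. Minimizing (1) involves a search over supports. By contrast, the low-spread criterion

$$J_1(s)=\|x-Bs\|^2+\lambda\|s\|_1,\qquad \|s\|_1=\sum_k|s_k|, \tag{2}$$

with $B$ invertible and $\lambda>0$, is convex.

Balan et al. (2005, Theorem 3) linked the two criteria as follows. There is $\alpha=\alpha(A)>0$ such that, for $B=(A^{-1})^*$ and $\lambda=\sqrt{8\mu/\alpha}$, every $I\subset\{1,\dots,n\}$ has a set of data $D_I$ with nonempty interior on which the optimizer of (2) and at least one optimizer of (1) have support $I$.

The purpose of this paper is to prove that theorem by two short computations. We obtain it for every $\alpha\in(0,2\sigma^2)$, where $\sigma$ is the smallest singular value of $A$. This range contains the original constant. The sets $D_I$ are explicit balls, and on them the conclusion holds for every optimizer of (1).

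Section II compares the argument with earlier work. The results are stated in Section III and proved in Section IV. Section V gives an example, and Section VI concludes.

## II. RELATED WORK

Donoho and Huo (2001) gave conditions under which $l^0$ and $l^1$ minimization agree for exact representations in a redundant dictionary. Support recovery by $l^1$-penalized least squares was studied by Fuchs (2004), Tropp (2006), and Lorenz et al. (2011), and the minimizers of the $l^0$ criterion by Nikolova (2013). The theorem considered here concerns two different matrices, one dual to the other, and assumes no incoherence.

The only earlier proof known to us is that of Balan et al. (2005). For (2), it derives necessary and sufficient optimality conditions, constructs solutions of them, and continues these solutions by the implicit function theorem after a Jacobian computation. For (1), it establishes Riesz bounds for projected columns of $A$ and carries out a perturbation analysis in two regimes. A closure argument then makes the two regions of data meet. We keep three ideas from that proof: the base point $Az$ below, which is their Eq. (30) with zero phases; the use of a small $l^1$ optimizer; and the counting of indices of $I$ missed by a competing support.

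For real data, the implicit function step could be replaced by a general result on local constancy of the support, such as Lemma 4.7 of Berk et al. (2022). That route still requires the optimality conditions, convergence of the optimizers, and a proof of the stability result itself. Identity (6) below makes all three unnecessary. The device behind (6), absorbing a linear term into the penalty to form a Bregman distance, is standard in regularization theory; see Burger and Osher (2004), and Lorenz (2008) for the $l^1$ penalty. Our contribution is to apply it at this base point, where it determines the support directly, and to reduce the whole $l^0$ analysis to the single estimate (7). No result from these papers is used in the proofs.

## III. MAIN RESULTS

Throughout, $A\in\mathbf C^{n\times n}$ is invertible with smallest singular value $\sigma$, $B=(A^{-1})^*$, and $\mu>0$. Matrices carry the operator norm, and $A_j,B_j$ denote columns. Thus

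$$A^*B=B^*A=\mathrm{Id},\qquad \|B\|=1/\sigma,\qquad \|Av\|\ge\sigma\|v\|\quad\text{for all }v. \tag{3}$$

Both criteria are lower semicontinuous and coercive, so they have optimizers. Since $J_1$ is strictly convex, its optimizer $s^1(x)$ is unique.

Given $I\subset\{1,\dots,n\}$, possibly empty, and $\lambda>0$, let $u\in\{0,1\}^n$ be the indicator vector of $I$. Write the data as

$$x=Az+y,\qquad z=\frac{\lambda}{2}\,u. \tag{4}$$

**Proposition 1.** *Let $\lambda,\varepsilon>0$. If*

$$\|y-\varepsilon Bu\|<\min\left\{\frac{\varepsilon}{2\|A\|},\ \frac{\sigma\lambda}{2}\right\},$$

*then $\operatorname{supp}(s^1(x))=I$.*

**Proposition 2.** *Let $0<\alpha<2\sigma^2$, and set*

$$\lambda=\sqrt{\frac{8\mu}{\alpha}},\qquad \eta=\frac{2\sigma^2-\alpha}{2\sigma^2+\alpha}\in(0,1). \tag{5}$$

*If $\|y\|<\eta\sqrt\mu$, then every optimizer of $J_0$ has support $I$.*

**Theorem 3.** *Let $A$ be invertible, $B=(A^{-1})^*$, $\mu>0$, and $0<\alpha<2\sigma^2$; for instance, $\alpha=\sigma^2$. Define $\lambda$ and $\eta$ by (5), and put*

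$$\varepsilon=\frac{\sigma\eta\sqrt\mu}{2\sqrt n},\qquad \delta=\frac{\varepsilon}{2\|A\|}.$$

*For $I\subset\{1,\dots,n\}$ with indicator vector $u$, let $D_I$ be the open ball of radius $\delta$ centered at $\frac\lambda2Au+\varepsilon Bu$. Then for every $x\in D_I$ and every optimizer $s^0(x)$ of $J_0$,*

$$\operatorname{supp}(s^0(x))=\operatorname{supp}(s^1(x))=I.$$

**Remark 4.** The theorem applies to the specific constant of Balan et al. (2005, Eq. (24)). They take $\alpha$ to be the minimum, over pairs of index sets with $|I|\ge|K|$, of positive constants $a(I,K)$ satisfying

$$\|Q_KAc\|^2\ge a(I,K)\|c\|^2\qquad\text{whenever }\operatorname{supp}(c)\subset I\setminus K,$$

where $Q_K$ is the orthogonal projection onto $\{A_j:j\in K\}^\perp$. The pair $I=\{1,\dots,n\}$, $K=\emptyset$ gives $\alpha\le\sigma^2$. Their worked example uses only nonempty $K$. That variant of the constant is also covered, as we check in Section V.

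## IV. PROOF OF RESULTS

**Proof of Proposition 1.** By (3), $2\langle Az,Bs\rangle=\lambda\langle u,s\rangle$. Expanding the square $\|Az+(y-Bs)\|^2$ therefore gives

$$J_1(s)=C+\|y-Bs\|^2+\lambda\sum_{k\in I}\big(|s_k|-\operatorname{Re}s_k\big)+\lambda\sum_{k\notin I}|s_k|, \tag{6}$$

where $C=\|Az\|^2+2\operatorname{Re}\langle Az,y\rangle$ does not depend on $s$. Both sums are nonnegative and vanish at $\varepsilon u$.

Now let $s=s^1(x)$, $r=y-Bs$, and $e=y-\varepsilon Bu$. From $J_1(s)\le J_1(\varepsilon u)$ we get $\|r\|\le\|e\|$. Hence

$$\|s-\varepsilon u\|=\|A^*(e-r)\|\le2\|A\|\,\|e\|<\varepsilon,$$

so $s_k\ne0$ for all $k\in I$.

Suppose that $s_j\ne0$ for some $j\notin I$. Multiplying $s_j$ by $1-t$, with $0<t<1$, changes (6) by

$$\|r+ts_jB_j\|^2-\|r\|^2-\lambda t|s_j|\ \le\ t|s_j|\left(\frac{2\|e\|}{\sigma}-\lambda\right)+\frac{t^2|s_j|^2}{\sigma^2}.$$

Since $\|e\|<\sigma\lambda/2$, this is negative for small $t$, which contradicts optimality. □

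**Proof of Proposition 2.** Let $s$ have support $K\ne I$, and put $w=A(z-s)$. The vector $z-s$ equals $\lambda/2$ on $I\setminus K$. So (3) and (5) give

$$(1-\eta)\|w\|^2\ge(1-\eta)\frac{\sigma^2\lambda^2}{4}\,|I\setminus K|=(1+\eta)\mu\,|I\setminus K|.$$

Using $2|\langle w,y\rangle|\le\eta\|w\|^2+\|y\|^2/\eta$, we obtain

$$
\begin{aligned}
J_0(s)-J_0(z)&=\|w\|^2+2\operatorname{Re}\langle w,y\rangle+\mu|K\setminus I|-\mu|I\setminus K|\\
&\ge\eta\mu|I\setminus K|+\mu|K\setminus I|-\|y\|^2/\eta\\
&\ge\eta\mu-\|y\|^2/\eta\ >\ 0.
\end{aligned}\tag{7}
$$

Thus $s$ is not an optimizer. □

**Proof of Theorem 3.** For $x\in D_I$ we have $\|y-\varepsilon Bu\|<\delta=\varepsilon/(2\|A\|)$. Moreover $\delta\le\eta\sqrt\mu/4<\sigma\lambda/2$, because $\sigma\le\|A\|$ and $\sigma\lambda>2\sqrt\mu$. So Proposition 1 applies. Proposition 2 applies as well, since

$$\|y\|<\frac{\varepsilon\sqrt n}{\sigma}+\delta\le\frac34\,\eta\sqrt\mu.\qquad\square$$

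## V. AN EXAMPLE

The proofs remain valid word for word over $\mathbf R$. Consider the planar example of Balan et al. (2005):

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\-1&1\end{bmatrix},\qquad \mu=1,\qquad\alpha=\tfrac12,\qquad\lambda=4.$$

Here $\sigma=(\sqrt5-1)/2=1/\|A\|$ and $2\sigma^2=3-\sqrt5>\alpha$, so Theorem 3 applies. We find $\eta\approx0.209$, $\varepsilon\approx0.0456$, and $\delta\approx0.0141$. The four discs of radius $\delta$ have the following centers.

| $I$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ |
|---|---|---|---|---|
| Center of $D_I$ | $(0,0)$ | $(2+\varepsilon,-\varepsilon)$ | $(2,2+\varepsilon)$ | $(4+\varepsilon,2)$ |

At $x=(2+\varepsilon,-\varepsilon)$, for instance, (6) shows that $s^1(x)=(\varepsilon,0)$. The least values of $J_0$ on the supports $\emptyset,\{1\},\{2\},\{1,2\}$ are respectively

$$(2+\varepsilon)^2+\varepsilon^2,\qquad 1+\varepsilon^2,\qquad 1+2(1+\varepsilon)^2,\qquad 2,$$

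so $J_0$ also selects $\{1\}$. The shift by $\varepsilon Bu$ matters: at the base point $x=Az$ itself, (6) gives $s^1(x)=0$.

The value $\alpha=1/2$ exceeds $\sigma^2$ because it was computed from nonempty sets $K$ only. This convention gives $\alpha<2\sigma^2$ for every invertible $A$ with $n\ge2$. To see this, take a unit vector $v$ with $A^*Av=\sigma^2v$ and an index $j$ with $|v_j|^2\le1/2$. Apply the inequality in Remark 4 with $I=\{1,\dots,n\}$, $K=\{j\}$, and $c$ equal to $v$ with its $j$th entry set to zero. This gives

$$\alpha\,(1-|v_j|^2)\le\|Q_{\{j\}}Av\|^2=\sigma^2-\frac{\sigma^4|v_j|^2}{\|A_j\|^2}.$$

Hence $\alpha\le\sigma^2$ if $v_j=0$, and $\alpha/2<\sigma^2$ otherwise.

## VI. CONCLUSIONS

For invertible $A$ and $B=(A^{-1})^*$, the equivalence principle follows from identity (6) and estimate (7), and it holds for every weight $\lambda>2\sqrt\mu/\sigma$. The proof also gives a lower bound on the size of the regions of agreement, a question raised by Balan et al. (2005). For $\alpha=\sigma^2$, each region contains a ball of radius

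$$\frac{\sigma}{\|A\|}\cdot\frac{\sqrt\mu}{12\sqrt n}.$$

We do not claim that this radius or the range of weights is optimal. As in the original theorem, the two supports need not agree for all data, and redundant dictionaries are not treated.
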